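\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Pp}{\mathrm P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bff}{\mathbf f}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
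\newcommand{\bJ}{\mathbf J}
\newcommand{\bP}{\mathbf P}
\newcommand{\bU}{\mathbf U}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bTh}{\boldsymbol\Theta}
\newcommand{\bDe}{\boldsymbol\Delta}
\newcommand{\bbeta}{\boldsymbol\beta}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\cov}{cov}

\begin{document}
\title{\bf A Sharp Computational Threshold for Factor-Adjusted Nonparametric Model Selection with Discrete Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider model selection in nonparametric regression when $p$ covariates with $q$ levels share a fixed number $K$ of latent factors. For independent covariates, locating an interaction of order $d$ can take $p^{\Omega(d)}$ statistical queries. We show that one pervasive factor is enough to remove this barrier, and we determine how far the benefit extends. The covariates follow a binomial logit model and are independent given bounded, serially dependent factors. The response is bounded, and its mean depends on the factors only through the covariates. For generic loadings, a marginal statistic recovers the active set of \emph{every} regression function of $d$ given covariates, including functions tuned to the loadings, once all effects exceed
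\[
\exp\big(q^{\,d/K+O(\sqrt d)}\big)\,\big(\sqrt{\log p/n}+1/\sqrt p\big).
\]
Its cost is nearly linear in $p$. For efficient statistical query procedures the doubly exponential factor is necessary, with the same leading exponent $d/K$. For a random active set and effects of constant size, this gives a sharp transition at $d=K\log_q\log p$. Below it, selection takes $p^{1+o(1)}$ operations. Above it, statistical query procedures need $p^{\Omega(d)}$ queries or tolerance $p^{-\Omega(d)}$.
\end{abstract}

\section{Introduction}

Large panels of economic, genetic and survey variables are often driven by a few common factors, and the resulting dependence is usually treated as an obstacle to model selection. Fan, Ke and Wang (2020) addressed it with FarmSelect. Their method estimates the factors, treats them as nuisance regressors, and selects among the idiosyncratic components. In sparse generalized linear models it recovers coefficients of order
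\begin{equation}\label{omega}
\omega=\sqrt{\frac{\log p}{n}}+\frac1{\sqrt p},
\end{equation}
where $n$ is the sample size and $p$ is the dimension. The benchmark in that work is the uncorrelated design, and the aim is to lose nothing relative to it.

When the form of the regression function is unknown, this benchmark is itself intractable. A function of a fixed number $d$ of covariates can be located from $O(\log p)$ observations by exhaustive search (Comminges and Dalalyan, 2012). But for independent binary covariates the best known running time for a noisy interaction of order $d$ is about $p^{0.8d}$ (Valiant, 2015), and $p^{\Omega(d)}$ is unavoidable for statistical query procedures (Blum et al., 1994). Fast methods therefore rely on heredity (Hao and Zhang, 2014), concentrate on pairs (Fan et al., 2016; Thanei et al., 2018), or need $p^{\Omega(d)}$ observations for pure interactions (Liu and Ruan, 2020).

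A toy example suggests that factors may help. Let $x_1,\dots,x_p$ be binary and $\E(y\mid\bx)=\prod_{j\in S}(2x_j-1)$, with $y\in\{\pm1\}$ and $|S|=d$. If the covariates are independent fair coins, then any $d-1$ of them are independent of $y$. Suppose instead that they are independent given a scalar factor $f$, with log odds $b_jf$ and $b_j\neq0$. Then $\cov(y,x_j\mid f)=0$ for $j\notin S$, whereas
\[
\cov(y,x_j\mid f)=\frac{1}{2\cosh^2(b_jf/2)}\prod_{i\in S\setminus\{j\}}\tanh(b_if/2),\qquad j\in S .
\]
If $d$ is even and $f$ is symmetric, this function averages to zero, so the factor-adjusted marginal covariance misses every active variable. The function itself, however, identifies $S$ one covariate at a time. The question is whether some other regression function could hide from the factor.

We answer this question for covariates with $q$ levels that follow a binomial logit model with $K$ pervasive factors. The assumptions are listed in Section 2. The main ones are that the factors are bounded, the covariates are independent given the factors, and the factors have no direct effect on the mean of the bounded response.
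\begin{enumerate}
\item[(i)] For generic loadings, a marginal kernel statistic recovers the active set of every regression function of $d$ given covariates whose effects exceed $\exp(q^{d/K+O(\sqrt d)})\,\omega$. The function may be chosen after the loadings. The cost is $O(n^2p\log(np))$ operations, whatever $d$ is. Thus the rate (\ref{omega}) extends to all interactions of any fixed order, even with $K=1$. Larger models in which each variable interacts with few others are also covered (Theorem \ref{thm-generic}).
\item[(ii)] For all bounded loadings and large $d$, efficient statistical query procedures lose a factor $\exp(q^{(1-\varepsilon)d/K})$ in the signal strength, until this factor reaches $p^{\Omega(d)}$ (Theorem \ref{thm-lower}).
\item[(iii)] For a random active set and effects of constant size, the statistical query complexity therefore jumps from $p^{1+o(1)}$ to $p^{\Omega(d)}$ at
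\[
d=(1+o(1))\,K\log_q\log p
\]
(Corollary \ref{cor-threshold}). Without factors it is superpolynomial as soon as $d\to\infty$.
\end{enumerate}
The main step is a lower bound for exponential sums whose $q^d$ frequencies are the small integer combinations of $d$ random vectors in $\R^K$. These frequencies are strongly dependent, and we obtain the exponent $d/K$ by bounding the affine dimension of their clusters.

The closest earlier work is Arpe and Mossel (2008). They showed that a noiseless Boolean function of $d$ variables can be learned efficiently from $d$ product distributions, each with one bias common to all coordinates. They also pointed out that such data could come from a mixture. We share their idea of examining first-order correlations under many product laws. Their proof uses the fact that the function takes two values, and the conclusion fails for regression functions such as $(x_1-x_2)(x_3-x_4)$.

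A second line of work perturbs a single distribution at random (Mossel et al., 2004; Kalai et al., 2009; Cornacchia et al., 2025; Chandrasekaran and Klivans, 2025). There the target is Boolean or is fixed before the perturbation. Some such restriction is needed, because every nondegenerate product law has hard regression functions (Remark \ref{rem-needed}). Dependence is also known to help in single-index models with a spiked covariance (Mousavi-Hosseini et al., 2023), and when successive covariate vectors form a random walk (Bshouty et al., 2005; Cornacchia et al., 2026). In genetics, interactions with ancestry have been used as evidence of epistasis (Jannink, 2007; Park et al., 2018). To our knowledge, the uniform guarantee (i), its converse (ii) and the threshold (iii) are new.

Section 2 describes the model. Section 3 presents the procedure and the estimation of the factor structure. Section 4 states the theoretical results and their limitations. Proofs are collected in the appendices.

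We use the following notation. Let $[p]=\{1,\dots,p\}$. The symbol $\|\cdot\|$ denotes the Euclidean, Hilbert or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Frobenius and nuclear norms. For $N\subseteq[p]$, $\bx_N$ is a subvector and $\bB_N$ consists of the rows of $\bB$ indexed by $N$. The $j$th column of $\bU$ is $\bU_{\cdot j}$. We assume $p\ge3$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $q$, $K$ and the constant $M$ below, and they may change from line to line.

\section{Problem setup}

\subsection{Nonparametric sparse regression}

Fix an integer $q\ge2$ and let $\cX=\{0,\dots,q-1\}$. We observe $(\bx_t,y_t)\in\cX^p\times[-1,1]$ for $t\in[n]$. The regression function $m:\cX^p\to[-1,1]$ is unknown. For $\bx$ with $x_j\le q-2$, let $\partial_jm(\bx)=m(\bx+\mathbf e_j)-m(\bx)$, where $\mathbf e_j$ is the $j$th unit vector. The \emph{effect} of the $j$th covariate and the \emph{active set} are
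\[
\delta_j=\max_{\bx}|\partial_jm(\bx)|,\qquad S=\{j:\delta_j>0\}.
\]
A covariate is thus active even if it matters at only one configuration of the others.

We call $N\subseteq[p]$ a \emph{neighborhood} of $j$ if $j\in N$ and $\partial_jm(\bx)$ depends only on $\bx_N$. For a family $\cN$ of subsets of $[p]$, let $\mathcal M(\cN)$ be the class of regression functions in which each active variable has a neighborhood in $\cN$. When $\cN=\{N\}$, this class consists of all functions of $\bx_N$. When $\cN$ consists of disjoint blocks, it contains the sums of arbitrary functions of the blocks.

\subsection{Generalized factor model}

Let $\bff_t\in\R^K$ be latent factors, $\bF=(\bff_1,\dots,\bff_n)^T$, and $\bB=(\bb_1,\dots,\bb_p)^T$ the loading matrix. Put $\bth_t=\ba+\bB\bff_t\in\R^p$, where $\ba$ is a vector of intercepts. Given $\bF$, the pairs $(\bx_t,y_t)$ are independent over $t$, the coordinates of $\bx_t$ are independent, and
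\begin{equation}\label{model}
x_{tj}\mid\bF\sim\mathrm{Binomial}\Big(q-1,\frac{e^{\theta_{tj}}}{1+e^{\theta_{tj}}}\Big),\qquad \E(y_t\mid\bx_t,\bF)=m(\bx_t).
\end{equation}
For $q=2$ this is the logistic item response model. For $q=3$ it is the logistic factor model for genotypes (Hao et al., 2016). With $\psi(\theta)=(q-1)\log(1+e^\theta)$, the idiosyncratic components are $u_{tj}=x_{tj}-\psi'(\theta_{tj})$. Let $\bTh=(\theta_{tj})$ and $\bU=(u_{tj})$. The number $K\ge1$ and a constant $M\ge1$ are fixed and known. The parameters $\ba$ and $\bB$ and the law of the factors are unknown.

\begin{ass}[Boundedness]\label{ass-bdd}
$|a_j|\le M$, $\|\bb_j\|\le M$ and $\|\bff_t\|\le M$ for all $j$ and $t$.
\end{ass}

\begin{ass}[Pervasive factors]\label{ass-factor}
We have $\lambda_{\min}(\bB^T\bB/p)\ge1/M$. The process $\{\bff_t\}$ is strictly stationary, with strong mixing coefficients satisfying $\sum_{k\ge1}\alpha(k)\le M$. The law of $\bff_t$ is at least $1/M$ times Lebesgue measure on the cube $[0,1/M]^K$.
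\end{ass}

The position of the cube is unimportant, since a shift of the factors can be absorbed into $\ba$.

\subsection{Statistical queries}

Our main lower bound uses the model of Kearns (1998). A procedure adaptively chooses functions $\varphi(\bff,\bx,y)\in[-1,1]$. For each one, an oracle returns a number within a \emph{tolerance} $\kappa$ of $\E\varphi(\bff_t,\bx_t,y_t)$. A sample average of $n$ observations corresponds to $\kappa$ of order $n^{-1/2}$. The procedure may be randomized and may know $\ba$, $\bB$ and the law of the factors. We let its queries depend on the factors, which only strengthens the lower bound.

\section{Factor-adjusted nonparametric model selection}

\subsection{Methodology}

Suppose for the moment that the factors are observed, and define
\[
\Gamma_j(\bff)=\cov(y_t,x_{tj}\mid\bff_t=\bff)=\E\{m(\bx_t)u_{tj}\mid\bff_t=\bff\}.
\]
The following lemma shows that these $p$ functions of $K$ variables identify the model.

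\begin{lem}\label{lem-id}
Let Assumption \ref{ass-bdd} hold. If $j\notin S$, then $\Gamma_j\equiv0$. If $j\in S$ has a neighborhood $N$ with $|N|\le d$, then for $\|\bff\|\le M$,
\begin{equation}\label{rep}
\Gamma_j(\bff)=w(\bff)\sum_{\bz\in\cX^N}\beta_{\bz}\exp(\bz^T\bB_N\bff),\qquad w(\bff)\ge e^{-Cd},\quad\max_{\bz}|\beta_{\bz}|\ge e^{-Cd}\delta_j .
\end{equation}
Consequently, for Lebesgue almost every $\bB$, the identity $S=\{j:\Gamma_j\not\equiv0\}$ holds for all $m$ simultaneously.
\end{lem}

The last statement says that the factor is a complete instrument for the covariates, in the sense of Newey and Powell (2003). Generic rank arguments of this kind are familiar from latent class models (Allman et al., 2009). The difficulty lies in making the statement quantitative.

To test whether $\Gamma_j$ vanishes, we use a kernel norm of the type developed for conditional independence testing (Zhang et al., 2011; Scheidegger et al., 2022). Let $\bar\psi$ equal $\psi$ on $[-M-M^2,M+M^2]$, continued on each side by its second-order Taylor polynomial at the endpoint. Then $c\le\bar\psi''\le C$ on $\R$.

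\medskip
{\it Step 1: Initial estimation}. Compute
\begin{equation}\label{step1}
\tilde\bTh=(\tilde\bth_1,\dots,\tilde\bth_n)^T=\argmin_{\mathbf Z\in\R^{n\times p}}\Big\{\sum_{t,j}[\bar\psi(Z_{tj})-x_{tj}Z_{tj}]+4q\sqrt{n+p}\,\|\mathbf Z\|_*\Big\}.
\end{equation}
Let $\bJ=\bI_n-\mathbf 1_n\mathbf 1_n^T/n$. Let the columns of $\hat\bF$ be $K$ leading left singular vectors of $\bJ\tilde\bTh$, taken orthogonal to $\mathbf 1_n$.

\medskip
{\it Step 2: Factor adjustment}. For each $j$, let $\hat\bTh_{\cdot j}$ minimize $\sum_t[\bar\psi(z_t)-x_{tj}z_t]$ over $\bz$ in the column space of $(\mathbf 1_n,\hat\bF)$. Put $\hat u_{tj}=x_{tj}-\bar\psi'(\hat\theta_{tj})$.

\medskip
{\it Step 3: Selection}. For a threshold $\tau>0$, return $\hat S=\{j:\hat T_j>\tau\}$, where
\begin{equation}\label{stat}
\hat T_j=\frac1n\Big\{\sum_{t,t'=1}^n y_t\hat u_{tj}\,y_{t'}\hat u_{t'j}\exp\Big(-\frac{\|\tilde\bth_t-\tilde\bth_{t'}\|^2}{2p}\Big)\Big\}^{1/2}.
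\end{equation}

\medskip
The procedure does not use $d$ or $\cN$, and it forms no products of covariates.

\subsection{Example: sparse linear model}

If the kernel in (\ref{stat}) is replaced by one, then $\hat T_j=|n^{-1}\sum_ty_t\hat u_{tj}|$. This is the marginal covariance that underlies the decorrelated screening of Fan, Ke and Wang (2020), and it estimates $|\E\Gamma_j(\bff_t)|$. For a linear function $m$ with slopes $\beta_j^*$ we have $\Gamma_j(\bff_t)=\beta_j^*\psi''(\theta_{tj})$. This has constant sign, so averaging over the factors loses little. For interactions $\Gamma_j$ can change sign, and the kernel is needed.

\subsection{Estimating factor models}

Step 1 is a standard nuclear norm estimator (Negahban and Wainwright, 2011; Lafond, 2015). Step 2 turns its average accuracy into accuracy for every covariate.

\begin{lem}\label{lem-factor}
Under Assumptions \ref{ass-bdd} and \ref{ass-factor}, with probability at least $1-C/p-C/n$,
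\[
\|\tilde\bTh-\bTh\|_F\le C\sqrt{np}\,\omega,\qquad\max_{j\in[p]}\|\hat\bU_{\cdot j}-\bU_{\cdot j}\|\le C\sqrt n\,\omega .
\]
\end{lem}

The smooth parts of the objectives in Steps 1 and 2 have bounded condition numbers. Proximal gradient descent therefore comes within Euclidean distance one of each minimizer in $O(\log(np))$ iterations, and an error of that size does not affect Lemma \ref{lem-factor}. Counting a singular value decomposition as $O(n^2p)$ operations, the whole procedure costs $O(n^2p\log(np))$.

\section{Theoretical results}\label{theory}

\subsection{General results}

We begin with fixed loadings. For $N\subseteq[p]$, define the Gram matrix
\[
\hat\bG_N=\Big(\frac1n\sum_{t=1}^n\exp\{(\bz+\bz')^T\bB_N\bff_t\}\Big)_{\bz,\bz'\in\cX^N}.
\]

\begin{thm}\label{thm-general}
Let Assumptions \ref{ass-bdd} and \ref{ass-factor} hold. There is a constant $C_1\ge1$ such that, for every regression function $m$, the following hold with probability at least $1-C/p-C/n$.

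(i) {\bf Inactive variables}: $\hat T_j\le C_1\omega$ for all $j\notin S$.

(ii) {\bf Active variables}: for all $j\in S$ and all neighborhoods $N$ of $j$,
\[
\hat T_j\ge e^{-C|N|^2}\lambda_{\min}(\hat\bG_N)\,\delta_j-C_1\omega .
\]
\end{thm}

The size of $S$ is unrestricted. Selection is governed by the matrices $\hat\bG_N$, which do not involve $m$.

\subsection{Model selection with generic loadings}

\begin{ass}[Generic loadings]\label{ass-generic}
The vectors $\bb_1,\dots,\bb_p$ are drawn independently from densities that are bounded by $M$ and supported on $\{\|\bb\|\le M\}$. They are then held fixed.
\end{ass}

\begin{thm}\label{thm-generic}
Let Assumption \ref{ass-generic} hold. Let $\cN$ be a nonempty family of sets of size at most $d$, where $d\ge1$, chosen independently of $\bB$. For $\eta\in(0,1)$ and a sufficiently large constant $C_2$, put
\[
u=d+\log_q(2|\cN|/\eta),\qquad\Lambda=\exp\big(q^{\,d/K+C_2\sqrt u}\big).
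\]
With probability at least $1-\eta$, the matrix $\bB$ has the following property. If Assumptions \ref{ass-bdd} and \ref{ass-factor} hold and $\tau\ge C_1\omega$, then for every $m\in\mathcal M(\cN)$,
\[
\Pp\big(\{j:\delta_j\ge\Lambda\tau\}\subseteq\hat S\subseteq S\big)\ge1-\frac Cp-\frac C{\sqrt n}.
\]
In particular, $\hat S=S$ with this probability whenever $\min_{j\in S}\delta_j\ge\Lambda\tau$.
\end{thm}

\begin{rem}
The event for $\bB$ does not depend on $m$, so the regression function may be designed with full knowledge of the covariate distribution. For fixed $d$, $|\cN|$ and $\eta$, the signal condition is $\min_{j\in S}\delta_j\gtrsim\omega$. Effects of constant size are then selected from $O(\log p)$ observations in $O(p\log^3p)$ operations.
\end{rem}

\subsection{Computational lower bounds}

The next theorem shows that the doubly exponential factor in $\Lambda$ is not due to our choice of statistic.

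\begin{thm}\label{thm-lower}
Let Assumption \ref{ass-bdd} hold and fix $\varepsilon\in(0,1)$. There are $c>0$ and $d_0$, depending only on $\varepsilon,q,K,M$, with the following property. Let $d_0\le d\le p^{1/4}$ and $\delta\in(0,1]$. For each $N\subseteq[p]$ of size $d$ there is a regression function $m_N$ with active set $N$ and all $d$ effects equal to $\delta$. Let $N$ be uniformly random, and let $y\in\{\pm1\}$ have regression function $m_N$. If
\[
\kappa\ge\delta\max\big\{\exp(-q^{(1-\varepsilon)d/K}),\ p^{-cd}\big\},
\]
then there is an oracle of tolerance $\kappa$ against which every procedure making at most $p^{cd}$ queries returns $N$ with probability at most $3p^{-cd}$.
\end{thm}

Theorems \ref{thm-generic} and \ref{thm-lower} both apply to a uniformly random active set, so they can be compared directly.

\begin{cor}[Sharp threshold]\label{cor-threshold}
Fix $\varepsilon,\delta\in(0,1)$ and let $p\to\infty$. Suppose that Assumptions \ref{ass-bdd} and \ref{ass-generic} hold and that the factor process satisfies Assumption \ref{ass-factor}. Let $S$ be a uniformly random set of size $d$, independent of $\bB$. After $\bB$ and $S$ are drawn, let $m$ be any regression function with active set $S$ and $\min_{j\in S}\delta_j\ge\delta$.

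(i) If $d\le(1-\varepsilon)K\log_q\log p$, then the procedure of Section 3 recovers $S$ with probability $1-o(1)$, using $n=p^{o(1)}$ observations and $p^{1+o(1)}$ operations. With probability $1-o(1)$, $S$ can also be recovered from $p^{1+o(1)}$ statistical queries of tolerance $p^{-o(1)}$.

(ii) If $(1+\varepsilon)K\log_q\log p\le d\le p^{1/4}$, then $m$ and the oracle can be chosen so that every procedure making at most $p^{cd}$ queries of tolerance $p^{-cd}$ recovers $S$ with probability $o(1)$. Here $c>0$ depends only on $\varepsilon,q,K,M$.
\end{cor}

The location of the threshold has a simple interpretation. A function of $d$ covariates has $q^d$ free values. At precision $e^{-D}$, its conditional mean given the factors reveals about $D^K$ Taylor coefficients. Polynomial precision corresponds to $D\asymp\log p$, and the two counts balance when $q^d\asymp(\log p)^K$.

\begin{rem}\label{rem-exhaustive}
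The transition is computational. Suppose that the observations are i.i.d., $|S|\le d$ and $\min_{j\in S}\delta_j\ge\delta$. Every configuration of at most $2d$ covariates has probability at least $e^{-Cd}$. By Hoeffding's inequality, $e^{Cd}\delta^{-2}\log p$ observations suffice to estimate all the functions $\E(y\mid\bx_A)$ with $|A|\le2d$ to uniform error $\delta/8$, with probability $1-o(1)$. Call the estimates $\hat m_A$. Accept a set $N$ of size at most $d$ if $|\partial_j\hat m_A|\le\delta/2$ for all such $A\supseteq N$ and all $j\in A\setminus N$. Then $S$ is accepted, and taking $A=N\cup S$ shows that every accepted set contains $S$. Exhaustive search therefore needs only $(\log p)^{O(1)}$ observations whenever $d=O(\log\log p)$.
\end{rem}

A slightly weaker conclusion holds for all algorithms under a standard hardness conjecture. In the \emph{$k$-sparse noisy parity problem} with bias $\delta$, one observes independent pairs $(\boldsymbol\sigma,y)$. Here $\boldsymbol\sigma$ is uniform on $\{\pm1\}^{p'}$, $y\in\{\pm1\}$, and $\E(y\mid\boldsymbol\sigma)=\delta\prod_{i\in I}\sigma_i$ for an unknown set $I$ of size $k$. For fixed $\delta\in(0,1)$ and slowly diverging $k$, it is conjectured that $I$ cannot be found in polynomial time; see Valiant (2015) for algorithms.

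\begin{prop}\label{prop-lpn}
Let Assumption \ref{ass-bdd} hold, let $p$ be large, and put $d_1=\lceil4K\log_q\log p\rceil$ and $p'=\lfloor p/d_1\rfloor$. Suppose that $\ba$, $\bB$ and a sampler for the law of $\bff_t$ are given. With a polynomial number of real arithmetic operations, $n$ samples of a $k$-sparse noisy parity problem can be converted into a data set within total variation distance $np\exp(-\log^2p)$ of $n$ i.i.d.\ observations from (\ref{model}). The active set is uniformly distributed among sets of size $kd_1$, all its effects equal $\delta$, and $I$ can be read off from it.
\end{prop}

Under the conjecture, in this model of computation, no polynomial-time procedure can therefore handle all regression functions once $d/\log\log p$ diverges.

\begin{rem}\label{rem-needed}
Both the presence of the factors and their exclusion from the response equation are essential. Suppose that $y\in\{\pm1\}$ and $\E(y\mid\bx,\bff)=\prod_{j\in N}(u_j/q)$. These functions are orthogonal for distinct $N$ and have norm at most one. By Bessel's inequality, a query can separate at most $\kappa^{-2}$ of them from pure noise. As in the proof of Theorem \ref{thm-lower}, $Q$ queries then find a uniformly random $N$ of size $d$ with probability at most $(Q\kappa^{-2}+1)/\binom pd$. When $\bB=\mathbf 0$, this is the barrier for independent covariates. When $\bB\ne\mathbf 0$, it is a model in which $y$ depends freely on $(\bff,\bu_N)$. FarmSelect passes to such a lifted model by dropping the constraint that links the coefficients of $\bff$ and $\bu$. That step is harmless in a generalized linear model, but in the nonparametric problem it restores the $p^{\Omega(d)}$ barrier.
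\end{rem}

\begin{rem}
Some condition on the loadings is needed for the marginal statistics to work. If $(a_1,\bb_1)=(a_2,\bb_2)$ and $(a_3,\bb_3)=(a_4,\bb_4)$, then every $\Gamma_j$ vanishes for $m\propto(x_1-x_2)(x_3-x_4)$. Our results also require the covariates to be independent given the factors, whereas Fan, Ke and Wang (2020) allow weak residual dependence. We do not treat such dependence, continuous covariates, or growing $K$.
\end{rem}

\appendix
\section{Some preliminary results}

We first bound exponential sums from below. The proof uses annihilating polynomials, as in Tur\'an's (1984) power sum method. Related estimates appear in work on exponential curves (Coman and Poletsky, 2003). Treating near and far frequencies separately is standard for Vandermonde matrices with clustered nodes (Batenkov et al., 2020; Kunis and Nagel, 2020).

\begin{lem}\label{lem-exp}
Let $L\ge1$ and $\gamma,\rho\in(0,1]$. Let $\cV\subset\{\bv\in\R^K:\|\bv\|\le L\}$ be a finite set whose points are at distance at least $\gamma$ from each other. Suppose that each point of $\cV$ has at most $\ell$ points of $\cV$, itself included, within distance $\rho$. Put
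\[
k=\Big\lceil\frac{18L}{\rho}\Big\{\log_2(4|\cV|)+2\ell\log_2\frac{18L}\gamma\Big\}\Big\rceil,\qquad D=2(k+\ell).
\]
Then every real exponential sum $P(\bff)=\sum_{\bv\in\cV}\beta_{\bv}e^{\bv^T\bff}$ satisfies
\[
\int_{[0,1/M]^K}P(\bff)^2\,\mathrm d\bff\ge\exp(-CD\log D)\max_{\bv}\beta_{\bv}^2 .
\]
\end{lem}

\begin{proof}
Let $h=1/\{M(D+1)\}$, so that $hL\le1$. For $\bv\in\cV$ put $\bw_{\bv}=(e^{hv_1},\dots,e^{hv_K})$. The mean value theorem gives
\begin{equation}\label{bilip}
\tfrac13h\|\bv-\bv'\|\le\|\bw_{\bv}-\bw_{\bv'}\|\le3h\|\bv-\bv'\|.
\end{equation}
Fix $\bff\in[0,h]^K$, and let $\bv_0$ maximize $|\beta_{\bv}|e^{\bv^T\bff}$ over $\cV$. Since $|\bv^T\bff|\le\sqrt K$, this maximum is at least $e^{-\sqrt K}\max_{\bv}|\beta_{\bv}|$.

First we construct a polynomial that isolates $\bv_0$. Define
\[
s(\bw)=\frac{\|\bw-\bw_{\bv_0}\|^2}{(6hL)^2},\qquad s_{\bv}=s(\bw_{\bv}),\qquad\epsilon=\frac{\rho}{18L},\qquad W=\Big(\frac{18L}\gamma\Big)^{2\ell}.
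\]
By (\ref{bilip}), $\{\|\bv-\bv_0\|/(18L)\}^2\le s_{\bv}\le1$. Let $\cV_0=\{\bv\in\cV:0<\|\bv-\bv_0\|\le\rho\}$, so that $\prod_{\bv\in\cV_0}s_{\bv}^{-1}\le W$. With $\mathcal T_k$ the Chebyshev polynomial of degree $k$, set
\[
Q(\bw)=\frac{\mathcal T_k(1+\epsilon^2-s(\bw))}{\mathcal T_k(1+\epsilon^2)}\prod_{\bv\in\cV_0}\Big(1-\frac{s(\bw)}{s_{\bv}}\Big).
\]
This polynomial has degree at most $D$. It equals one at $\bw_{\bv_0}$ and vanishes at $\bw_{\bv}$ for $\bv\in\cV_0$. The inequality $\mathcal T_k(x)\ge\frac12(x+\sqrt{x^2-1})^k$ for $x\ge1$ yields
\begin{equation}\label{cheb}
\mathcal T_k(1+\epsilon^2)\ge\tfrac12(1+\epsilon)^k\ge\tfrac12\,2^{\epsilon k}\ge2|\cV|W.
\end{equation}
If $\|\bv-\bv_0\|>\rho$, then $s_{\bv}\in[\epsilon^2,1]$. At $\bw_{\bv}$ the Chebyshev numerator is then at most one in absolute value, and the product is at most $W$ in absolute value. Hence $|Q(\bw_{\bv})|\le1/(2|\cV|)$ for all $\bv\neq\bv_0$.

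Second, write $Q(\bw)=\sum_{\boldsymbol\alpha}Q_{\boldsymbol\alpha}\bw^{\boldsymbol\alpha}$ with $\boldsymbol\alpha\in\{0,\dots,D\}^K$. By the choice of $\bv_0$,
\begin{equation}\label{prony}
\Big|\sum_{\boldsymbol\alpha}Q_{\boldsymbol\alpha}P(\bff+h\boldsymbol\alpha)\Big|=\Big|\sum_{\bv}\beta_{\bv}e^{\bv^T\bff}Q(\bw_{\bv})\Big|\ge\tfrac12e^{-\sqrt K}\max_{\bv}|\beta_{\bv}|.
\end{equation}

Third, we bound the coefficients. The sum $|\cdot|_1$ of the absolute coefficients of a polynomial is submultiplicative. We have $|s|_1\le K(1+e)^2/(6hL)^2\le K/h^2$, and the three-term recurrence gives $|\mathcal T_k|_1\le3^k$. The Chebyshev numerator thus has norm at most $(9K/h^2)^k$, and the product has norm at most $W(2K/h^2)^\ell$. By (\ref{cheb}), $|Q|_1\le(9K/h^2)^{D/2}$. Together with (\ref{prony}), this gives
\[
\sum_{\boldsymbol\alpha}P(\bff+h\boldsymbol\alpha)^2\ge\tfrac14e^{-2\sqrt K}(9K/h^2)^{-D}\max_{\bv}\beta_{\bv}^2 .
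\]
Integrate over $\bff\in[0,h]^K$. The cubes $h\boldsymbol\alpha+[0,h]^K$ tile $[0,1/M]^K$, and $1/h=M(D+1)$. The claim follows.
\end{proof}

The next lemma shows that the frequencies $\bB_N^T\bz$ have small clusters at nearly their average spacing $q^{-d/K}$.

\begin{lem}\label{lem-generic}
Let Assumption \ref{ass-generic} hold, and let $|N|\le d\le u$ with $d\geq1$. With probability at least $1-2q^{d-u}$, all real vectors $\bbeta=(\beta_{\bz})_{\bz\in\cX^N}$ satisfy
\[
\int_{[0,1/M]^K}\Big(\sum_{\bz}\beta_{\bz}e^{\bz^T\bB_N\bff}\Big)^2\mathrm d\bff\ge\exp\big(-q^{\,d/K+C\sqrt u}\big)\|\bbeta\|^2 .
\]
\end{lem}

\begin{proof}
Let $C_*\ge1$ be a constant no smaller than $M$ times the volume of the unit ball of $\R^K$. We claim that, for affinely independent $\bz_0,\dots,\bz_r\in\cX^N$ and $x>0$,
\begin{equation}\label{smallball}
\Pp\big(\|\bB_N^T(\bz_i-\bz_0)\|\le x\text{ for all }i\in[r]\big)\le(C_*x^K)^r.
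\end{equation}
Indeed, the integer matrix $\mathbf Z$ with rows $(\bz_i-\bz_0)^T$ has an invertible $r\times r$ submatrix $\mathbf Z_{\cdot A}$, and $|\det\mathbf Z_{\cdot A}|\ge1$. Given the loadings outside $A$, the matrix $\mathbf Z\bB_N$ is a translate of $\mathbf Z_{\cdot A}\bB_A$. Its density on $\R^{r\times K}$ is therefore at most $M^r|\det\mathbf Z_{\cdot A}|^{-K}\le M^r$. This proves (\ref{smallball}).

Define $\gamma,\rho\in(0,1]$ by $C_*\gamma^K=q^{-d-u}$ and $C_*\rho^K=q^{-d-\sqrt u}$. Apply (\ref{smallball}) with $r=1$ to at most $q^{2d}$ pairs. Except with probability $q^{d-u}$, the vectors $\bB_N^T\bz$ are at distance at least $\gamma$ from each other.

Next take $r=\lceil\sqrt u\rceil$ and $x=\rho$. The probability that the event in (\ref{smallball}) occurs for some affinely independent tuple is at most
\[
q^{d(r+1)}q^{-(d+\sqrt u)r}=q^{d-r\sqrt u}\le q^{d-u}.
\]
Outside this event, each set $\{\bz\in\cX^N:\|\bB_N^T(\bz-\bz_0)\|\le\rho\}$ with $\bz_0\in\cX^N$ has affine dimension at most $r-1$. An affine subspace of dimension $i$ projects injectively onto some $i$ coordinates, so it contains at most $q^i$ points of $\cX^N$. Each of these sets thus has at most $\ell=q^{r-1}\le q^{\sqrt u}$ elements.

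Now apply Lemma \ref{lem-exp} with $L=qMd$ and $|\cV|\le q^d$. Since $\log(18L/\gamma)\le Cu$,
\[
D\le Cd\,q^{(d+\sqrt u)/K}\big(d+uq^{\sqrt u}\big)\le Cu^2q^{\,d/K+2\sqrt u},\qquad\log D\le Cu.
\]
Finally, $\max_{\bz}\beta_{\bz}^2\ge q^{-d}\|\bbeta\|^2$. As $u\ge1$, constants and powers of $u$ can be absorbed into $q^{C\sqrt u}$.
\end{proof}

We also use two standard probabilistic facts. Let $\xi_t$ be independent and centered with $|\xi_t|\le2q$. Let $\phi_t$ be fixed vectors in a Hilbert space with $\sum_t\|\phi_t\|^2\le\sigma^2$. Then $\E\|\sum_t\xi_t\phi_t\|\le2q\sigma$, and the bounded differences inequality (McDiarmid, 1989) gives
\begin{equation}\label{conc}
\Pp\Big(\Big\|\sum_t\xi_t\phi_t\Big\|>6q\sigma\sqrt{\log p}\Big)\le p^{-2}.
\end{equation}
For bounded $g$, the inequality $|\cov(g(\bff_t),g(\bff_{t+k}))|\le4\alpha(k)\|g\|_\infty^2$ (Ibragimov, 1962) and Assumption \ref{ass-factor} give
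\begin{equation}\label{mix}
\mathrm{var}\Big(\frac1n\sum_tg(\bff_t)\Big)\le\frac{C\|g\|_\infty^2}n .
\end{equation}

\subsection*{Proof of Lemma \ref{lem-id}}

Let $X\sim\mathrm{Binomial}(q-1,\pi)$ and $X'\sim\mathrm{Binomial}(q-2,\pi)$. Writing $X$ as a sum of Bernoulli variables shows that
\[
\cov(g(X),X)=(q-1)\pi(1-\pi)\,\E\{g(X'+1)-g(X')\}.
\]
Let $\bx'$ have the conditional law of $\bx$ given $\bff$, except that its $j$th coordinate is based on $q-2$ trials. Put $\theta_i=a_i+\bb_i^T\bff$. By conditional independence,
\[
\Gamma_j(\bff)=\psi''(\theta_j)\,\E\{\partial_jm(\bx')\mid\bff\}.
\]
This vanishes if $j\notin S$.

Now let $j\in S$. Let $\nu_i$ be the number of trials of $x_i'$, and let $\pi_0$ be the law of $\bx_N'$ at $\bff=\mathbf 0$. Then
\begin{equation}\label{tilt}
\Pp(\bx_N'=\bz\mid\bff)=\pi_0(\bz)\,e^{\bz^T\bB_N\bff}\prod_{i\in N}\Big(\frac{1+e^{a_i}}{1+e^{\theta_i}}\Big)^{\nu_i}.
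\end{equation}
Take $\beta_{\bz}=\pi_0(\bz)\partial_jm(\bz)$ if $z_j\le q-2$, and $\beta_{\bz}=0$ otherwise. Take $w(\bff)$ to be $\psi''(\theta_j)$ times the product in (\ref{tilt}). Assumption \ref{ass-bdd} gives $w\ge e^{-Cd}$, and $\pi_0(\bz)\ge e^{-Cd}$ whenever $z_j\le q-2$. This proves (\ref{rep}).

For almost every $\bB$, the vectors $\bB^T\bz$ with $\bz\in\cX^p$ are distinct. Exponentials with distinct frequencies are linearly independent on every nonempty open set. Taking $N=[p]$ in (\ref{rep}) proves the last assertion. \qed

\subsection*{Proof of Lemma \ref{lem-factor}}

By Assumption \ref{ass-factor}, $\lambda_{\min}(\cov(\bff_t))\ge M^{-K-3}/12$. By (\ref{mix}) and Chebyshev's inequality, $\lambda_{\min}(\bF^T\bJ\bF/n)\ge c$ with probability at least $1-C/n$. We condition on such an $\bF$. The entries of $\bU$ are then independent and centered, and each has a range of length $q-1$. Hoeffding's inequality and a union bound over $1/4$-nets of the two unit spheres give
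\[
\|\bU\|\le\lambda:=4q\sqrt{n+p}
\]
except with probability $9^{n+p}e^{-8(n+p)}\le1/p$.

First consider $\bDe=\tilde\bTh-\bTh$. Let $\bDe_2$ be obtained from $\bDe$ by projecting out the column space of $\bTh$ on the left and its row space on the right, and let $\bDe_1=\bDe-\bDe_2$. Since $\bTh$ has rank at most $K+1$, the matrix $\bDe_1$ has rank at most $2(K+1)$. Also $\|\bDe_1\|_F\le\|\bDe\|_F$ and
\[
\|\tilde\bTh\|_*\ge\|\bTh\|_*+\|\bDe_2\|_*-\|\bDe_1\|_*.
\]
The smooth part of (\ref{step1}) is strongly convex and has gradient $-\bU$ at $\bTh$. Therefore
\[
c\|\bDe\|_F^2\le\langle\bU,\bDe\rangle+\lambda(\|\bTh\|_*-\|\tilde\bTh\|_*)\le2\lambda\|\bDe_1\|_*\le C\lambda\|\bDe\|_F .
\]
Hence $\|\bDe\|_F\le C\sqrt{n+p}\le C\sqrt{np}\,\omega$.

Second, let $\bP$ and $\hat\bP$ be the projections onto the column spaces of $(\mathbf 1_n,\bF)$ and $(\mathbf 1_n,\hat\bF)$. Both have rank $K+1$. The matrix $\bJ\bTh=\bJ\bF\bB^T$ has rank $K$, and its $K$th singular value is at least $c\sqrt{np}$. By Weyl's inequality, the $(K+1)$th singular value of $\bJ\tilde\bTh$ is at most $\|\bDe\|$. Thus $\|(\bI-\hat\bP)\bJ\bTh\|\le2\|\bDe\|$, and
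\[
\|\hat\bP-\bP\|=\|(\bI-\hat\bP)\bP\|\le\frac{2\|\bDe\|}{c\sqrt{np}}\le C\omega .
\]

Finally, (\ref{conc}) gives $\max_j\|\bP\bU_{\cdot j}\|\le C\sqrt{\log p}$ except with probability $1/p$. Fix $j$ and let $\bz=\hat\bP\bTh_{\cdot j}$. We have $\bP\bTh_{\cdot j}=\bTh_{\cdot j}$, and both $\bTh_{\cdot j}$ and $\bU_{\cdot j}$ have norm at most $C\sqrt n$. It follows that
\[
\|\bz-\bTh_{\cdot j}\|\le C\sqrt n\,\omega,\qquad\|\hat\bP\bU_{\cdot j}\|\le C\sqrt n\,\omega .
\]
The objective in Step 2 has gradient $\bar\psi'(\bz)-\bar\psi'(\bTh_{\cdot j})-\bU_{\cdot j}$ at $\bz$, where $\bar\psi'$ acts coordinatewise. By strong convexity on the range of $\hat\bP$,
\[
c\|\hat\bTh_{\cdot j}-\bz\|\le\big\|\hat\bP\{\bar\psi'(\bz)-\bar\psi'(\bTh_{\cdot j})-\bU_{\cdot j}\}\big\|\le C\sqrt n\,\omega .
\]
The second bound follows because $\bar\psi'$ is Lipschitz. \qed

\section{Proofs of Section \ref{theory}}

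\subsection{Proof of Theorem \ref{thm-general}}

Let $\Phi$ be a feature map of the Gaussian kernel on $\R^p$, so that
\[
\langle\Phi(\bth),\Phi(\bth')\rangle=\exp\{-\|\bth-\bth'\|^2/(2p)\}.
\]
Then $\|\Phi(\bth)\|=1$ and $\|\Phi(\bth)-\Phi(\bth')\|\le\|\bth-\bth'\|/\sqrt p$. We have $\hat T_j=\|n^{-1}\sum_ty_t\hat u_{tj}\Phi(\tilde\bth_t)\|$. Define $T_j=\|n^{-1}\sum_t\Gamma_j(\bff_t)\Phi(\bth_t)\|$. The triangle and Cauchy--Schwarz inequalities give
\[
|\hat T_j-T_j|\le\frac{\|\hat\bU_{\cdot j}-\bU_{\cdot j}\|}{\sqrt n}+\frac{q\|\tilde\bTh-\bTh\|_F}{\sqrt{np}}+\Big\|\frac1n\sum_t\{y_tu_{tj}-\Gamma_j(\bff_t)\}\Phi(\bth_t)\Big\|.
\]
Lemma \ref{lem-factor} bounds the first two terms. Given $\bF$, the variables in braces are independent and centered, so (\ref{conc}) bounds the third. Hence $\max_j|\hat T_j-T_j|\le C_1\omega$ with the stated probability. Part (i) follows because $T_j=0$ for $j\notin S$.

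For part (ii), let $d=|N|$, $\bA=\bB^T\bB/p$ and $\bv_{\bz}=\bB_N^T\bz$. Write $\Gamma_j=wP$ as in (\ref{rep}), with $P(\bff)=\sum_{\bz}\beta_{\bz}\exp(\bv_{\bz}^T\bff)$. Consider the vector
\[
\phi=\sum_{\bz}\beta_{\bz}\exp(\bv_{\bz}^T\bA^{-1}\bv_{\bz}/2)\,\Phi(\ba+\bB\bA^{-1}\bv_{\bz}).
\]
Since $\|\bv_{\bz}\|\le qMd$ and $\|\bA^{-1}\|\le M$, we have $\|\phi\|\le e^{Cd^2}\|\bbeta\|$. Expanding the square in the kernel gives
\[
\langle\phi,\Phi(\ba+\bB\bff)\rangle=e^{-\bff^T\bA\bff/2}P(\bff).
\]
Using $\|\bA\|\le M^2$, we obtain
\[
\|\phi\|\,T_j\ge\frac1n\sum_tw(\bff_t)e^{-\bff_t^T\bA\bff_t/2}P(\bff_t)^2\ge e^{-Cd}\bbeta^T\hat\bG_N\bbeta\ge e^{-Cd}\lambda_{\min}(\hat\bG_N)\|\bbeta\|^2 .
\]
Part (ii) follows because $\|\bbeta\|\ge e^{-Cd}\delta_j$. \qed

\subsection{Proof of Theorem \ref{thm-generic}}

By the choice of $u$, the conclusion of Lemma \ref{lem-generic} holds for all $N\in\cN$ with probability at least $1-\eta$. This event depends only on $\bB$ and $\cN$. On it, Assumption \ref{ass-factor} shows that $\bG_N=\E\hat\bG_N$ satisfies
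\[
\lambda_{\min}(\bG_N)\ge\lambda_0:=\exp\big(-q^{\,d/K+C\sqrt u}\big),\qquad N\in\cN.
\]
By (\ref{mix}), $\E\|\hat\bG_N-\bG_N\|_F^2\le e^{Cd}/n$. Since $|\cN|\le q^u$, Markov's inequality gives
\begin{equation}\label{gram}
\Pp\Big(\min_{N\in\cN}\lambda_{\min}(\hat\bG_N)<\lambda_0/2\Big)\le\frac{4|\cN|e^{Cd}}{n\lambda_0^2}\le\frac\Lambda n
\end{equation}
when $C_2$ is large enough.

Theorem \ref{thm-general}(i) gives $\hat S\subseteq S$. If no $j$ has $\delta_j\ge\Lambda\tau$, the proof is complete. Otherwise $\Lambda\le2/\omega\le2\sqrt n$, so the probability in (\ref{gram}) is at most $2/\sqrt n$. Outside that event, Theorem \ref{thm-general}(ii) shows that every $j$ with $\delta_j\ge\Lambda\tau$ satisfies
\[
\hat T_j\ge\big(e^{-Cd^2}\lambda_0\Lambda/2-1\big)\tau>\tau .
\]
The last inequality holds for large $C_2$, because $d^2\le u^2\le q^{C\sqrt u}$. \qed

\subsection{Proof of Theorem \ref{thm-lower}}

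We first construct functions that stay hidden given the factors and a fraction of their own arguments.

\begin{lem}\label{lem-hidden}
Let Assumption \ref{ass-bdd} hold and let $\varepsilon\in(0,1)$. There are $c_1\in(0,1/2)$ and $d_0$, depending only on $\varepsilon,q,K,M$, with the following property. For each $N$ of size $d\ge d_0$ there is a function $g_N$ on $\cX^N$ such that $\max|g_N|=1$, $\max|\partial_jg_N|=1$ for all $j\in N$, and
\[
|\E\{g_N(\bx_N)\mid\bff,\bx_A\}|\le\Delta:=\tfrac12\exp\big(-q^{(1-\varepsilon)d/K}\big)
\]
for all $A\subset N$ with $|A|\le c_1d$. It is obtained by solving a linear system with at most $q^d$ equations and unknowns.
\end{lem}

\begin{proof}
Choose $c_1$ so that $(eq/c_1)^{c_1}\le q^{\varepsilon/2}$. Let $r=\lfloor c_1d\rfloor$ and $D=\lceil q^{(1-\varepsilon)d/K}\rceil$. By the tower property it suffices to treat $|A|=r$.

Let $\pi_A$ be the law of $\bx_{N\setminus A}$ at $\bff=\mathbf 0$. We look for a function $g$ that vanishes at all points with odd coordinate sum and satisfies
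\begin{equation}\label{moments}
\sum_{\bz\in\cX^{N\setminus A}}g(\bz',\bz)\,\pi_A(\bz)\,(\bB_{N\setminus A}^T\bz)^{\boldsymbol\alpha}=0
\end{equation}
for all $A\subset N$ of size $r$, all $\bz'\in\cX^A$, and all multi-indices $\boldsymbol\alpha$ of total degree less than $D$. There are at least $q^d/2$ unknowns. The number of equations is at most
\[
\binom drq^rD^K\le(eq/c_1)^{c_1d}\,2^Kq^{(1-\varepsilon)d}\le2^Kq^{(1-\varepsilon/2)d},
\]
which is less than $q^d/2$ for large $d$. So there is a solution $g_N$ with $\max|g_N|=1$. Of any two adjacent points, one has odd coordinate sum. Moreover, a maximizer of $|g_N|$ has an adjacent point in every coordinate direction. Hence $\max|\partial_jg_N|=1$ for all $j\in N$.

As in (\ref{tilt}), $\E(g_N\mid\bff,\bx_A=\bz')$ equals a positive factor of size at most $e^{Cd}$ times
\[
\sum_{\bz}g_N(\bz',\bz)\,\pi_A(\bz)\exp(\bz^T\bB_{N\setminus A}\bff).
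\]
By (\ref{moments}), all Taylor terms of degree less than $D$ cancel. The exponents are at most $Cd$ in absolute value, so the conditional mean is bounded by
\[
e^{Cd}\,\frac{(Cd)^D}{D!}\le e^{Cd}\Big(\frac{eCd}D\Big)^D.
\]
Since $D$ grows exponentially in $d$, this is at most $e^{-D}/2\le\Delta$ for $d\ge d_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
Set $m_N=\delta g_N$, $r=\lfloor c_1d\rfloor$ and $c=c_1/8$. The rest is the usual counting argument for nearly orthogonal targets (Blum et al., 1994; Sz\"or\'enyi, 2009).

The fraction of $d$-sets that meet a given $d$-set in more than $r$ points is at most $\binom d{r+1}(d/p)^{r+1}\le(d^2/p)^{r+1}$. Greedy selection therefore gives a family $\mathcal P$ of $d$-sets with pairwise intersections of size at most $r$ and
\[
|\mathcal P|\ge(p/d^2)^{r+1}\ge p^{4cd}.
\]
For distinct $N,N'\in\mathcal P$, the variables $g_N$ and $g_{N'}$ are independent given $(\bff,\bx_{N\cap N'})$. By Lemma \ref{lem-hidden}, $|\E g_Ng_{N'}|\le\Delta^2$.

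Write a query as $\varphi=\varphi_0(\bff,\bx)+y\varphi_1(\bff,\bx)$, where $|\varphi_1|\le1$. Its mean under $m_N$ is $\E\varphi_0+\delta\E\varphi_1g_N$. The oracle returns $\E\varphi_0$ if $|\E\varphi_1g_N|\le\kappa/\delta$, and the true mean otherwise. Suppose that the second case occurs for $k$ members of $\mathcal P$. Summing the corresponding $g_N$ with suitable signs and applying the Cauchy--Schwarz inequality gives
\[
k^2(\kappa/\delta)^2\le k+k^2\Delta^2 .
\]
Since $\kappa/\delta\ge\max\{2\Delta,p^{-cd}\}$, we obtain $k\le2p^{2cd}$.

Fix the internal randomness of the procedure, and consider the run in which every answer is $\E\varphi_0$. The actual run coincides with this one for all but $2p^{3cd}$ members of $\mathcal P$, and its output is correct for at most one of them. The procedure thus succeeds on at most a fraction $3p^{-cd}$ of $\mathcal P$.

The oracle does not depend on $\mathcal P$, and the same bound holds for the image of $\mathcal P$ under any permutation of $[p]$. Averaging over permutations and over the internal randomness completes the proof.
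\end{proof}

\subsection{Proof of Corollary \ref{cor-threshold}}

(i) A density bounded by $M$ on the ball of radius $M$ has a second moment matrix bounded below by $c\bI_K$. By Chebyshev's inequality, $\lambda_{\min}(\bB^T\bB/p)\ge c/2$ with probability $1-o(1)$. All our assumptions weaken as $M$ increases, so we may suppose that Assumption \ref{ass-factor} holds in full.

Condition on $S$, and apply Theorem \ref{thm-generic} with $\cN=\{S\}$, $\eta=1/\log p$ and the size bound $\lfloor(1-\varepsilon)K\log_q\log p\rfloor$. Then $u=O(\log\log p)$ and
\[
\Lambda=\exp\{(\log p)^{1-\varepsilon+o(1)}\}=p^{o(1)}.
\]
Take $\tau=C_1\omega$ and $n=\lceil(2C_1\Lambda/\delta)^2\log p\rceil=p^{o(1)}$. For large $p$ we have $\Lambda\tau\le\delta/2+C_1\Lambda/\sqrt p\le\delta$. This proves the first claim.

For the second claim, (\ref{rep}) and Lemma \ref{lem-generic} show that $\sup|\Gamma_j|\ge p^{-o(1)}$ on $[0,1/M]^K$, uniformly over $j\in S$ and $m$. Differentiation gives
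\[
\nabla\Gamma_j(\bff)=\E\{m(\bx)u_j\bB_S^T\bu_S\mid\bff\}-\psi''(\theta_j)\bb_j\,\E\{m(\bx)\mid\bff\},
\]
so $\Gamma_j$ is $Cd$-Lipschitz. Divide the cube into $p^{o(1)}$ sufficiently small equal cells. For each $j\in S$, there is a cell on which $\Gamma_j$ has constant sign and absolute value at least $p^{-o(1)}$. The query $q^{-1}yu_j\mathbf 1\{\bff\in\text{cell}\}$ then has mean at least $p^{-o(1)}$ in absolute value. For $j\notin S$, all such queries have mean zero. Making these queries for all cells and all $j$ recovers $S$.

(ii) Choose $\varepsilon'\in(0,1)$ with $(1-\varepsilon')(1+\varepsilon)>1$. For large $p$, we have $q^{(1-\varepsilon')d/K}\ge d\log p$ throughout the stated range of $d$. The maximum in Theorem \ref{thm-lower}, applied with $\varepsilon'$, is therefore $p^{-cd}$, and the claim follows. \qed

\subsection{Proof of Proposition \ref{prop-lpn}}

Choose disjoint sets $N_1,\dots,N_{p'}$ of size $d_1$ uniformly at random. Let $g_i=g_{N_i}$ be given by Lemma \ref{lem-hidden} with $\varepsilon=1/2$. Then $\bar g_i(\bff)=\E(g_i\mid\bff)$ satisfies $|\bar g_i|\le\Delta\le\exp(-\log^2p)$. These functions can be computed in polynomial time, because $q^{d_1}=(\log p)^{O(1)}$.

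Given a sample $(\boldsymbol\sigma,y)$, draw $\bff$. Draw the blocks $\bx_{N_i}$ independently with probabilities
\[
\Pp(\bx_{N_i}=\bz\mid\bff)\,\frac{1+\sigma_ig_i(\bz)}{1+\sigma_i\bar g_i(\bff)},
\]
where $\Pp$ refers to (\ref{model}). Draw the remaining coordinates from (\ref{model}), and output $(\bx,y)$.

Take as reference measure the law of $(\bff,\bx)$ under (\ref{model}), with $y$ an independent fair sign. The density of the simulated $(\bff,\bx,y)$ is
\[
\E_{\boldsymbol\sigma}\Big[\Big(1+\delta y\prod_{i\in I}\sigma_i\Big)\prod_{i=1}^{p'}\frac{1+\sigma_ig_i}{1+\sigma_i\bar g_i}\Big]\ge(1+\Delta)^{-p'}\Big(1+\delta y\prod_{i\in I}g_i\Big),
\]
because all factors in the expectation are nonnegative. The last bracket is the density of (\ref{model}) with $m=\delta\prod_{i\in I}g_i$. The total variation distance is therefore at most $p'\Delta$ per observation. This $m$ has active set $\bigcup_{i\in I}N_i$, which is uniformly distributed and determines $I$, and all its effects equal $\delta$. \qed

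\section*{References}
\small
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=1pt\parsep=0pt}
\item Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. {\it Ann. Statist.} 37.
\item Arpe, J. and Mossel, E. (2008). Multiple random oracles are better than one. arXiv:0804.3817.
\item Batenkov, D., Demanet, L., Goldman, G. and Yomdin, Y. (2020). Conditioning of partial nonuniform Fourier matrices with clustered nodes. {\it SIAM J. Matrix Anal. Appl.} 41.
\item Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. {\it STOC}.
\item Bshouty, N. H., Mossel, E., O'Donnell, R. and Servedio, R. A. (2005). Learning DNF from random walks. {\it J. Comput. System Sci.} 71.
\item Chandrasekaran, G. and Klivans, A. (2025). Learning juntas under Markov random fields. arXiv:2506.00764.
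\item Coman, D. and Poletsky, E. A. (2003). Bernstein--Walsh inequalities and the exponential curve in $\mathbb C^2$. {\it Proc. Amer. Math. Soc.} 131.
\item Comminges, L. and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. {\it Ann. Statist.} 40.
\item Cornacchia, E., Mikulincer, D. and Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.
\item Cornacchia, E., Mikulincer, D. and Mossel, E. (2026). The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently. arXiv:2605.10237.
\item Fan, J., Ke, Y. and Wang, K. (2020). Factor-adjusted regularized model selection. {\it J. Econometrics} 216. arXiv:1612.08490.
\item Fan, Y., Kong, Y., Li, D. and Lv, J. (2016). Interaction pursuit with feature screening and selection. arXiv:1605.08933.
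\item Hao, N. and Zhang, H. H. (2014). Interaction screening for ultrahigh-dimensional data. {\it J. Amer. Statist. Assoc.} 109.
\item Hao, W., Song, M. and Storey, J. D. (2016). Probabilistic models of genetic variation in structured populations applied to global human studies. {\it Bioinformatics} 32.
\item Ibragimov, I. A. (1962). Some limit theorems for stationary processes. {\it Theory Probab. Appl.} 7.
\item Jannink, J.-L. (2007). Identifying quantitative trait locus by genetic background interactions in association studies. {\it Genetics} 176.
\item Kalai, A. T., Samorodnitsky, A. and Teng, S.-H. (2009). Learning and smoothed analysis. {\it FOCS}.
\item Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. {\it J. ACM} 45.
\item Kunis, S. and Nagel, D. (2020). On the smallest singular value of multivariate Vandermonde matrices with clustered nodes. {\it Linear Algebra Appl.} 604.
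\item Lafond, J. (2015). Low rank matrix completion with exponential family noise. {\it COLT}.
\item Liu, K. and Ruan, F. (2020). A self-penalizing objective function for scalable interaction detection. arXiv:2011.12215.
\item McDiarmid, C. (1989). On the method of bounded differences. {\it Surveys in Combinatorics}.
\item Mossel, E., O'Donnell, R. and Servedio, R. A. (2004). Learning functions of $k$ relevant variables. {\it J. Comput. System Sci.} 69.
\item Mousavi-Hosseini, A., Wu, D., Suzuki, T. and Erdogdu, M. A. (2023). Gradient-based feature learning under structured data. {\it NeurIPS}.
\item Negahban, S. and Wainwright, M. J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. {\it Ann. Statist.} 39.
\item Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. {\it Econometrica} 71.
\item Park, D. S. et al. (2018). An ancestry-based approach for detecting interactions. {\it Genet. Epidemiol.} 42.
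\item Scheidegger, C., H\"orrmann, J. and B\"uhlmann, P. (2022). The weighted generalised covariance measure. {\it J. Mach. Learn. Res.} 23.
\item Sz\"or\'enyi, B. (2009). Characterizing statistical query learning: simplified notions and proofs. {\it ALT}.
\item Thanei, G.-A., Meinshausen, N. and Shah, R. D. (2018). The xyz algorithm for fast interaction search in high-dimensional data. {\it J. Mach. Learn. Res.} 19.
\item Tur\'an, P. (1984). {\it On a New Method of Analysis and Its Applications}. Wiley.
\item Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. {\it J. ACM} 62.
\item Zhang, K., Peters, J., Janzing, D. and Sch\"olkopf, B. (2011). Kernel-based conditional independence test and application in causal discovery. {\it UAI}.
\end{list}

\end{document}
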